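# Semismooth Newton Method with Path Extrapolation: Quadratic Convergence of Bounded Runs for $C^1$ Subanalytic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Izmailov, Uskov and Yan Zhibai proved that all accumulation points of a safeguarded semismooth Newton method for nonlinear complementarity problems are stationary for the Fischer–Burmeister merit function. We supply their method with an auxiliary sequence, computed from function values and first derivatives, which has the same guarantees for every continuously differentiable mapping. If the mapping is also subanalytic (for example, analytic or semialgebraic), the auxiliary sequence converges Q-quadratically to a stationary point whenever it is bounded. For such mappings, it converges Q-quadratically to a solution whenever the original iterates are bounded and accumulate at a solution. Strict complementarity, nonsingularity, error bounds, isolatedness of the limit and Lipschitz continuity of the derivative are not assumed. The result is asymptotic and concerns exact arithmetic. The extra work per iteration is bounded by a constant depending on the run.

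**Keywords:** nonlinear complementarity problem, Fischer–Burmeister function, semismooth Newton method, singular solution, subanalytic mapping, extrapolation, quadratic convergence

## 1. INTRODUCTION

Given a continuously differentiable mapping $F:\mathbb R^p\to\mathbb R^p$, the nonlinear complementarity problem (NCP) asks for a point $u$ such that
$$u\ge0,\quad F(u)\ge0,\quad \langle u,F(u)\rangle=0. \tag{1.1}$$
The inner product and the norm are Euclidean. Solutions of (1.1) are exactly the zeros of the Fischer–Burmeister mapping $\Phi$ with components
$$\Phi_i(u)=u_i+F_i(u)-\sqrt{u_i^2+(F_i(u))^2},\quad i=1,\ldots,p. \tag{1.2}$$
Although $\Phi$ can be nonsmooth, the merit function $\varphi(u)=\|\Phi(u)\|^2$ is continuously differentiable, and
$$\varphi'(u)=2J^\top\Phi(u)\quad\forall\,J\in\partial\Phi(u), \tag{1.3}$$
where $\partial\Phi$ is Clarke's generalized Jacobian [14, Proposition 5.5]. We call $u$ *stationary* if $\varphi'(u)=0$.

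The main theorem of [15] establishes stationarity of the accumulation points of a linesearch semismooth Newton method. It gives neither convergence of the iterates nor a rate. Here we obtain both for an auxiliary sequence generated alongside the original one, assuming that $F$ is subanalytic and that the auxiliary sequence is bounded. The rate is quadratic however degenerate the limit is, and whether or not it solves (1.1). The auxiliary sequence cannot be dispensed with, since bounded iterates of the original method can fail to converge even for semialgebraic $F$.

Section 2 recalls the method of [15] and related results. In Section 3 we construct an extrapolation step along curves of stationary points of a regularized merit function. Section 4 contains the algorithm and the main theorem, and Section 5 gives two examples.

## 2. SEMISMOOTH NEWTON METHOD AND ITS GLOBAL CONVERGENCE

We restate [15, Algorithm 3.2], writing $\partial_B\Phi$ for the B-differential of $\Phi$.

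**Algorithm 2.1:**
Fix $C>0$, $q>0$, $\sigma,\theta\in(0,1)$ and $u^0\in\mathbb R^p$. For $k=0,1,\ldots$, proceed as follows.

1. Stop if $\Phi(u^k)=0$.
2. Pick $J_k\in\partial_B\Phi(u^k)$ and look for a solution $v^k$ of $\Phi(u^k)+J_kv=0$. Pass to Step 4 if none is found, or if $\|v^k\|>\max\{C,\|\Phi(u^k)\|^{-q}\}$.
3. Let $\tau_k$ be the largest $\tau\in\{1,\theta,\theta^2,\ldots\}$ with $\|\Phi(u^k+\tau v^k)\|\le(1-\sigma\tau)\|\Phi(u^k)\|$. Pass to Step 5.
4. Put $v^k=-\varphi'(u^k)$, and stop if $v^k=0$. Let $\tau_k$ be the largest $\tau\in\{1,\theta,\theta^2,\ldots\}$ with $\varphi(u^k+\tau v^k)\le\varphi(u^k)-\sigma\tau\|v^k\|^2$.
5. Put $u^{k+1}=u^k+\tau_kv^k$.

By (1.3), a Newton direction satisfies $\langle\varphi'(u^k),v^k\rangle=-2\varphi(u^k)$. Hence the algorithm stops precisely when $u^k$ is stationary.

**Theorem 2.1** ([15, Theorem 3.1])**:**
*Let $F$ be continuously differentiable. Algorithm 2.1 either stops at a stationary point, or produces an infinite sequence whose accumulation points are all stationary. If the Newton direction is used along a convergent subsequence, then $\Phi(u^k)\to0$.*

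We will need one consequence of this theorem. For every infinite run,
$$\rho_k:=\min_{0\le j\le k}\min\{\varphi(u^j),\|\varphi'(u^j)\|\}\to0. \tag{2.1}$$
Indeed, suppose that $\rho_k\ge\eta>0$ for all $k$. Accepted Newton directions then have norm at most $D=\max\{1,C,\eta^{-q/2}\}$. Both linesearch rules give
$$\varphi(u^k)-\varphi(u^{k+1})\ge\frac{\sigma\eta}{D}\|u^{k+1}-u^k\|.$$
Thus $\{u^k\}$ converges, and its limit is not stationary, contrary to Theorem 2.1.

Known results on fast convergence impose conditions at the limit. Examples are nonsingularity of the matrices in the B-differential [7], a Lipschitzian error bound together with further assumptions [10], and, for smooth equations, a Hölderian error bound with a restricted exponent [2]. For singular solutions with 2-regularity properties, linear convergence and its acceleration are studied in [12, 13, 18]. Deflation [16] recovers the quadratic rate at isolated solutions of polynomial systems by using higher derivatives.

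For general analytic or subanalytic data, the usual tool is the Łojasiewicz inequality; see [1, 4], and [21] for a recent application to a semismooth Newton method. It yields convergence of suitable descent methods, but in general only a sublinear rate. A nearly linear local rate is obtained in [6] for smooth functions with fourth-order growth. We know of no published result giving a superlinear rate for all $C^1$ subanalytic problems, at solutions or at other stationary points.

## 3. REGULARIZED MERIT FUNCTION AND EXTRAPOLATION

For a center $a\in\mathbb R^p$ and $\mu>0$, let
$$\varphi_\mu(z)=\varphi(z)+\frac\mu2\left(1+\|z-a\|^2\right). \tag{3.1}$$
The center is fixed throughout this section. The additive constant will allow us to change it in Section 4.

We will follow a curve of stationary points of $\varphi_\mu$ as $\mu\to0$, interpolating it in a fractional power of $\mu$. This idea is the power series endgame of Morgan, Sommese and Wampler [17] for analytic homotopies. Related reparametrizations of central paths appear in [3, 20], and the use of Sard's theorem to obtain regular curves is that of [5]. What we add is a globally convergent scheme that needs no knowledge of the exponents involved and no smoothness beyond $C^1$.

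The corrector is a Steffensen-type step [19]. Given $z$, put $h=\|\varphi_\mu'(z)\|$. Let $B$ be the matrix with columns $(\varphi_\mu'(z+he^j)-\varphi_\mu'(z))/h$, where $e^1,\ldots,e^p$ is the standard basis. Define
$$S_\mu(z)=z-B^{-1}\varphi_\mu'(z),$$
with the convention that $S_\mu(z)=z$ if $h=0$ or $B$ is singular. The $j$-fold composition of $S_\mu$ is denoted by $S_\mu^j$.

**Algorithm 3.1:**
The input is a point $z$, an integer $\ell\ge1$, and $\mu\in(0,4^{-\ell}]$.

1. Put $n=\ell^2$, $t=\mu^{1/\ell}$, and $t_i=t(1-i\mu^\ell/n)$, $\nu_i=t_i^\ell$ for $i=0,\ldots,n-1$.
2. Compute $y^i=S_{\nu_i}^\ell(z)$ for $i=0,\ldots,n-1$.
3. Let $P$ be the vector polynomial of degree less than $n$ with $P(t_i)=y^i$ for all $i$.
4. Return $E_\ell(z,\mu)=S_{\mu^2}^\ell(P(t^2))$.

This procedure is well defined for every $C^1$ mapping $F$. It makes $\ell(\ell^2+1)$ corrector steps, each requiring at most $p+1$ evaluations of $\varphi'$ and one linear system of order $p$.

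We call a set or a mapping *definable* if it is globally subanalytic. A continuous mapping $F$ is *subanalytic* when its restriction to every closed ball is definable. This class contains the real analytic mappings and the continuous semialgebraic ones, and it is closed under composition. In particular, terms such as $|u_i|^{3/2}$ and $(\max\{0,u_i\})^2$ are allowed. If $F$ is $C^1$ and subanalytic, then $\varphi$ and $\varphi'$ are subanalytic.

We use the following standard facts [8, 9].

- **(D1)** Sets described by first-order formulas involving definable sets and polynomial inequalities are definable. In particular, derivatives, suprema and infima preserve definability.
- **(D2)** A definable set is a finite union of connected smooth manifolds (points and intervals in the case of $\mathbb R$). A definable subset of $\mathbb R^p$ has measure zero if and only if it is nowhere dense, and if and only if its dimension is less than $p$. Definable mappings do not increase dimension. A definable function on an open set is $C^3$ outside a relatively closed definable set of smaller dimension.
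- **(D3)** If a definable subset of $(0,\varepsilon)\times\mathbb R^p$ has finite fibers, then over some interval $(0,\varepsilon')$ it is a finite union of graphs of definable mappings.
- **(D4)** For small $\mu>0$, a bounded definable function of $\mu$ is the sum of a convergent power series in $\mu^{1/m}$, for some integer $m\ge1$. If the function is positive, it therefore exceeds some power of $\mu$ for all small $\mu>0$.

**Lemma 3.1:**
*Let $F$ be continuously differentiable and subanalytic, and let $R>0$. There is an open dense set $\mathcal A_R\subset\mathbb R^p$ with the following property. For each $a\in\mathcal A_R$ with $\varphi'(a)\ne0$, there exist $\bar\mu\in(0,1)$, positive integers $m,N,N'$, and a finite, possibly empty, family of curves $\gamma:[0,\bar\mu]\to\mathbb R^p$ such that:*

*(i) Each curve has the form $\gamma(\mu)=\Gamma(\mu^{1/m})$, with $\Gamma$ holomorphic on a disc centered at $0$. There are $d\ne0$, $\kappa\in(0,N]$ and $c>0$, depending on the curve, such that, as $\mu\to0$,*
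$$\gamma(\mu)=\gamma(0)+\mu^\kappa d+o(\mu^\kappa),\qquad \varphi_\mu(\gamma(\mu))=\varphi(\gamma(0))+c\mu+o(\mu). \tag{3.2}$$

*(ii) If $\mu\in(0,\bar\mu]$ and $\|z-\gamma(\mu)\|\le\mu^N$ for one of the curves, then*
$$\|S_\mu(z)-\gamma(\mu)\|\le\mu^{-N}\|z-\gamma(\mu)\|^2,\qquad \|\varphi_\mu'(z)\|\le\mu^{-N}\|z-\gamma(\mu)\|.$$

*(iii) If $\mu\in(0,\bar\mu]$, $\|z\|\le R$ and $\|\varphi_\mu'(z)\|\le\mu^{N'}$, then $\|z-\gamma(\mu)\|\le\mu^{N+2}$ for one of the curves.*

*Proof*
By (D2), on the open ball $\{\|z\|<R+1\}$ the function $\varphi$ is $C^3$ outside a relatively closed definable set $\Sigma$ of dimension less than $p$. Put $A_\mu(z)=z+\varphi'(z)/\mu$, so that
$$\varphi_\mu'(z)=\mu(A_\mu(z)-a).$$
Call a pair $(\mu,a)\in(0,1)\times\mathbb R^p$ *bad* if $a=A_\mu(z)$ for some $z$ with $\|z\|\le R$ such that either $z\in\Sigma$, or $z\notin\Sigma$ and $A_\mu'(z)$ is singular.

The bad pairs form a definable set. For each $\mu$, its section has measure zero, by (D2) and Sard's theorem. By Fubini's theorem, for almost every $a$ the set of bad values of $\mu$ has measure zero, and is therefore finite. The remaining centers are those for which this set contains an interval. They form a definable null set, which is nowhere dense. Let $\mathcal A_R$ be the complement of its closure.

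Fix $a\in\mathcal A_R$ with $\varphi'(a)\ne0$. For small $\mu$, every zero of $\varphi_\mu'$ in the ball $\{\|z\|\le R\}$ lies outside $\Sigma$ and is nondegenerate. These zeros form a compact discrete set, so there are finitely many. By (D3) and (D4), they are given by finitely many curves $\gamma(\mu)=\Gamma(\mu^{1/m})$, with a common $m$.

None of these curves is constant. Otherwise, the identity $\varphi'(\gamma)+\mu(\gamma-a)=0$ for all small $\mu$ would imply $\gamma=a$ and $\varphi'(a)=0$. This gives the first expansion in (3.2). The second follows by integrating
$$\frac{d}{d\mu}\varphi_\mu(\gamma(\mu))=\frac12\left(1+\|\gamma(\mu)-a\|^2\right).$$

Next, fix a curve and a small $\mu>0$, and write $\delta=\|z-\gamma(\mu)\|$. Near $\gamma(\mu)$, the mapping $\varphi_\mu'$ is $C^2$ and has a nonsingular Jacobian. Hence, for small $\delta>0$, we have $0<h=O(\delta)$ and $B=\varphi_\mu''(\gamma(\mu))+O(\delta)$. Consequently, there exists $r\in(0,1]$ such that
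$$\|S_\mu(z)-\gamma(\mu)\|\le\delta^2/r,\qquad\|\varphi_\mu'(z)\|\le\delta/r\qquad\text{whenever }\delta\le r. \tag{3.3}$$
Property (3.3) persists when $r$ is decreased, and it involves $\varphi'$ only on a bounded set independent of $\mu$. By (D1), the supremum of the admissible $r$ is a positive definable function of $\mu$. By (D4), it exceeds $\mu^N$ for some $N$ and all small $\mu$. Taking $N$ large enough for all curves, and no smaller than their exponents $\kappa$, we obtain (i) and (ii).

Finally, consider the infimum of $\|\varphi_\mu'(z)\|$ over those $z$ for which $\|z\|\le R$ and $\|z-\gamma(\mu)\|\ge\mu^{N+2}$ for all curves. This set is compact and contains no zero of $\varphi_\mu'$. The minimum of this infimum and $1$ is thus a positive definable function of $\mu$. It exceeds some power $\mu^{N'}$ for small $\mu$, which proves (iii). □

The region in which (ii) guarantees fast correction shrinks only like a power of $\mu$. Interpolation of sufficiently high order is accurate enough to land in it.

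**Lemma 3.2:**
*In the setting of Lemma 3.1, the following holds for every sufficiently large multiple $\ell$ of $m$. If $\mu\in(0,4^{-\ell}]$ and $\|z-\gamma(\mu)\|\le\mu^{N+2}$ for one of the curves, then $\widehat z=E_\ell(z,\mu)$ satisfies*
$$\|\widehat z-\gamma(\mu^2)\|\le\mu^{2(N+2)},\qquad\|\varphi_{\mu^2}'(\widehat z)\|\le\mu^{2\ell}. \tag{3.4}$$

*Proof*
By Lemma 3.1(ii) and induction on $j$, for $\nu\in(0,\bar\mu]$ we have
$$\|y-\gamma(\nu)\|\le\nu^{N+1}\quad\Longrightarrow\quad\|S_\nu^j(y)-\gamma(\nu)\|\le\nu^{N+2^j}. \tag{3.5}$$

Put $g(\zeta)=\Gamma(\zeta^{\ell/m})$. For large $\ell$, this mapping is holomorphic on a neighborhood of the disc $|\zeta|\le3/4$. It is bounded on that disc by a constant $K$ independent of $\ell$ and of the curve. We have $t\le1/4$ and
$$g(t)=\gamma(\mu),\qquad g(t_i)=\gamma(\nu_i),\qquad g(t^2)=\gamma(\mu^2).$$

Cauchy's estimate gives $\|g'\|\le2K$ on $[0,1/4]$. Moreover, $|t-t_i|\le\mu^\ell$ and $\mu/2\le\nu_i\le\mu$. Since $\mu\le4^{-\ell}$, for large $\ell$ it follows that
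$$\|z-\gamma(\nu_i)\|\le\mu^{N+2}+2K\mu^\ell\le(\mu/2)^{N+1}\le\nu_i^{N+1}.$$
Therefore, by (3.5),
$$\|y^i-g(t_i)\|\le\mu^{2^\ell},\quad i=0,\ldots,n-1. \tag{3.6}$$

Let $Q$ be the polynomial of degree less than $n$ interpolating the exact values $g(t_i)$. Hermite's remainder formula reads
$$g(t^2)-Q(t^2)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=3/4}\frac{g(\zeta)}{\zeta-t^2}\prod_{i=0}^{n-1}\frac{t^2-t_i}{\zeta-t_i}\,d\zeta.$$
Here $|\zeta-t^2|\ge1/2$, $|\zeta-t_i|\ge1/2$ and $|t^2-t_i|\le t$. As $2t\le\sqrt t$, we obtain
$$\|g(t^2)-Q(t^2)\|\le2K(2t)^n\le2Kt^{n/2}=2K\mu^{\ell/2}. \tag{3.7}$$

Distinct nodes are at least $t\mu^\ell/n$ apart, and $n\le\mu^{-\ell}$. Thus
$$\sum_{i=0}^{n-1}\prod_{j\ne i}\frac{|t^2-t_j|}{|t_i-t_j|}\le n(n\mu^{-\ell})^{n-1}\le\mu^{-2\ell^3}.$$
Lagrange's formula, together with (3.6) and (3.7), now gives
$$\|P(t^2)-\gamma(\mu^2)\|\le2K\mu^{\ell/2}+\mu^{2^\ell-2\ell^3}\le(\mu^2)^{N+1}$$
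for large $\ell$, uniformly in $\mu\in(0,4^{-\ell}]$.

Applying (3.5) with $\nu=\mu^2$, we find $\|\widehat z-\gamma(\mu^2)\|\le(\mu^2)^{N+2^\ell}$. Lemma 3.1(ii) then yields $\|\varphi'_{\mu^2}(\widehat z)\|\le(\mu^2)^{2^\ell}$. Both inequalities in (3.4) follow. □

## 4. GLOBALIZED EXTRAPOLATION AND QUADRATIC CONVERGENCE

Neither a suitable center nor the integers in Lemma 3.1 are known in advance. The algorithm therefore raises the order $\ell$ and updates the center whenever an extrapolation step fails.

Take a sequence $b^1,b^2,\ldots$ that is dense in the ball $\{\|a-u^0\|\le1/2\}$. For $j=1,2,\ldots$ in turn, list the points $b^1,\ldots,b^j$, repeating each one $j$ times in a row. Denote the resulting sequence by $a^1,a^2,\ldots$. For any $i$ and $m$, we then have $a^\ell=b^i$ for infinitely many multiples $\ell$ of $m$.

As with the step-doubling extrapolation tested in [15], the main iterates are left unchanged. In the following algorithm, the center used in (3.1) and in Algorithm 3.1 is always $a^\ell$, for the current value of $\ell$.

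**Algorithm 4.1:**
Fix the data of Algorithm 2.1. Put $z^0=u^0$, $\ell=1$, $\mu=1/4$ and $\Delta=+\infty$. For $k=0,1,\ldots$, proceed as follows.

1. Compute $u^{k+1}$ by one iteration of Algorithm 2.1. Stop if that algorithm stops.
2. Pass to Step 5 if $\|\varphi_\mu'(z^k)\|>\mu^\ell$, or if $\Delta=+\infty$ and $\rho_k>\mu$, with $\rho_k$ defined in (2.1).
3. Compute $\widehat z=E_\ell(z^k,\mu)$ and check the conditions
$$\|\varphi_{\mu^2}'(\widehat z)\|\le\mu^{2\ell}, \tag{4.1}$$
$$\|\widehat z-z^k\|\le\min\{\mu^{1/\ell},\Delta\}, \tag{4.2}$$
$$\varphi_{\mu^2}(\widehat z)\le\min\{\varphi_\mu(z^k),\ \varphi_\mu(u^{k+1})+\mu\}. \tag{4.3}$$
If all three hold, put $z^{k+1}=\widehat z$ and $\Delta=\ell\|\widehat z-z^k\|^2$, replace $\mu$ by $\mu^2$, and end the iteration, calling it *successful*.
4. Replace $\ell$ by $\ell+1$ and $\mu$ by $\mu/4$. Put $\Delta=+\infty$.
5. Put $g^k=\varphi_\mu'(z^k)$, and find the largest $\tau\in\{1,\theta,\theta^2,\ldots\}$ with
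$$\varphi_\mu(z^k-\tau g^k)\le\varphi_\mu(z^k)-\sigma\tau\|g^k\|^2. \tag{4.4}$$
Let $z^{k+1}$ minimize $\varphi_\mu$ over the two points $z^k-\tau g^k$ and $u^{k+1}$.

**Theorem 4.1:**
*Let $F:\mathbb R^p\to\mathbb R^p$ be continuously differentiable, and let $u^0\in\mathbb R^p$ be arbitrary. Algorithm 4.1 either stops at a stationary point $u^k$, or generates the infinite sequence $\{u^k\}$ of Algorithm 2.1 together with a sequence $\{z^k\}$. In the latter case the following assertions hold.*

*(a) Every accumulation point $\bar z$ of $\{z^k\}$ satisfies $J^\top\Phi(\bar z)=0$ for all $J\in\partial\Phi(\bar z)$. For every accumulation point $\bar u$ of $\{u^k\}$,*
$$\limsup_{k\to\infty}\|\Phi(z^k)\|\le\|\Phi(\bar u)\|. \tag{4.5}$$
*In particular, $\Phi(z^k)\to0$ if the Newton direction is used along a convergent subsequence of $\{u^k\}$.*

*(b) Suppose that $F$ is subanalytic and $\{z^k\}$ is bounded; the latter holds if the set $\{u\mid\varphi(u)\le\varphi(u^0)+1\}$ is bounded. Then all but finitely many iterations are successful, $\ell$ reaches a final value $\bar\ell$, and $\{z^k\}$ converges to a stationary point $\bar z$, with*
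$$\|z^{k+1}-\bar z\|\le6\bar\ell\,\|z^k-\bar z\|^2\quad\text{for all large }k. \tag{4.6}$$

*(c) Suppose that $F$ is subanalytic, $\{u^k\}$ is bounded, and some accumulation point of $\{u^k\}$ solves (1.1). Then the conclusions of (b) hold, and $\bar z$ solves (1.1).*

*Proof*
The linesearch in Step 5 is finite, because $\varphi_\mu$ is continuously differentiable. In view of Theorem 2.1, only infinite runs need to be considered.

Let $\mu_k$, $\ell_k$, $\Delta_k$ and $f_k$ denote $\mu$, $\ell$, $\Delta$ and the function $\varphi_\mu$ at the start of iteration $k$. Put $V_k=f_k(z^k)$. We always have $\mu_k\le4^{-\ell_k}$, and every iteration reaching Step 3 divides $\mu$ by at least $4$.

Any two centers $a,a'$ satisfy $\|a-a'\|\le1$, so that
$$\tfrac14\left(1+\|z-a'\|^2\right)\le\tfrac14\left(3+2\|z-a\|^2\right)\le1+\|z-a\|^2.$$
Hence $\varphi\le f_{k+1}\le f_k$ everywhere. The function used in Step 5 is $f_{k+1}$. From this step and (4.3), we obtain
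$$0\le\varphi(z^{k+1})\le V_{k+1}\le\min\{V_k,\ f_k(u^{k+1})+\mu_k\}. \tag{4.7}$$
Since $V_0\le\varphi(u^0)+1$, this proves the sufficient condition for boundedness in (b).

By (4.1), the iteration following a successful one always reaches Step 3. Therefore, for $k\ge1$, we have $\Delta_k<+\infty$ exactly when iteration $k-1$ was successful.

*Assertion (a).* Either $\mu_k\to0$, or Step 3 is reached only finitely often and $f_k$ is eventually a fixed function. Let $f$ be $\varphi$ in the first case, and that fixed function in the second. In both cases $f_k'\to f'$ uniformly on bounded sets.

Suppose that $z^k\to\bar z$ along a subsequence of iterations executing Step 5. We claim that $f'(\bar z)=0$. Otherwise, $g^k\to f'(\bar z)\ne0$ along the subsequence. Then
$$\langle f_{k+1}'(y),g^k\rangle\ge\sigma\|g^k\|^2$$
for all $y$ in a fixed ball around $\bar z$ and all large $k$ in the subsequence. By the mean-value theorem, (4.4) holds for all $\tau$ below a fixed positive threshold. Thus $V_k-V_{k+1}$ is bounded away from zero along the subsequence, contradicting (4.7). The claim is proved.

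If Step 3 were reached only finitely often, $f$ would be coercive, and $\{z^k\}$ would be bounded by (4.7). The claim would give $\liminf\|f'(z^k)\|=0$. Together with (2.1), this would send infinitely many iterations to Step 3, a contradiction. So Step 3 is reached infinitely often, $\mu_k\to0$, and $f=\varphi$.

An iteration that does not execute Step 5 satisfies $\|f_k'(z^k)\|\le\mu_k$. Combining this with the claim, we see that every accumulation point of $\{z^k\}$ is stationary, and (1.3) gives the stated form of this property. Passing to the limit in (4.7) along a subsequence with $u^{k+1}\to\bar u$ gives $\lim V_k\le\varphi(\bar u)$, and hence (4.5). The last statement of (a) follows from Theorem 2.1.

*Assertion (b).* We use only the following weaker boundedness assumption:
$$\text{there is }R>0\text{ such that }\|z^k\|\le R\text{ whenever iteration }k\text{ reaches Step 3.} \tag{4.8}$$

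We first show that Step 4 is executed only finitely often. Suppose the contrary. Then for each $\ell\ge1$ there is an iteration $k=k(\ell)$ with $\ell_k=\ell$ at which one of (4.1)–(4.3) fails.

Since the run is infinite, $\varphi'(u^0)\ne0$. The set
$$\{a\in\mathcal A_R\mid\varphi'(a)\ne0,\ \|a-u^0\|<1/2\}$$
is therefore open and nonempty, and it contains some $b^i$. Apply Lemma 3.1 with $a=b^i$. Let $\ell\to\infty$ through those multiples of $m$ for which $a^\ell=a$, and write $k=k(\ell)$, $\mu=\mu_k$.

For large $\ell$, we select a curve $\gamma$ with
$$\|z^k-\gamma(\mu)\|\le\mu^{N+2}. \tag{4.9}$$
If $\Delta_k=+\infty$, such a curve is provided by Step 2 and Lemma 3.1(iii). If $\Delta_k<+\infty$, iteration $k-1$ was successful, with the same $\ell$ and with $\mu_{k-1}=\sqrt\mu$. In this case, use Lemma 3.1(iii) to choose $\gamma$ with
$$\|z^{k-1}-\gamma(\sqrt\mu)\|\le(\sqrt\mu)^{N+2}. \tag{4.10}$$
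Then (4.9) follows from Lemma 3.2 applied at iteration $k-1$. Passing to a subsequence, we may assume that $\gamma$ does not depend on $\ell$.

By (4.9) and Lemma 3.2, the point $\widehat z$ computed at iteration $k$ satisfies (3.4). In particular, (4.1) holds.

Since $\kappa\le N$, relations (3.2), (3.4) and (4.9) give
$$\|\widehat z-z^k\|=(\|d\|+o(1))\mu^\kappa.$$
This is at most $\mu^{1/\ell}$ for large $\ell$. When $\Delta_k$ is finite, (3.2), (4.9) and (4.10) also give
$$\Delta_k=\ell\|z^k-z^{k-1}\|^2=\ell(\|d\|^2+o(1))\mu^\kappa.$$
As $d\ne0$, condition (4.2) holds for large $\ell$.

Put $\bar\varphi=\varphi(\gamma(0))$. The functions $\varphi_\nu$, $\nu\in(0,1)$, are uniformly Lipschitz on bounded sets. Hence (3.2), (3.4) and (4.9) imply
$$V_k=\varphi_\mu(z^k)=\bar\varphi+c\mu+o(\mu),\qquad\varphi_{\mu^2}(\widehat z)=\bar\varphi+O(\mu^2). \tag{4.11}$$
The first relation shows that the whole nonincreasing sequence $\{V_j\}$ has limit $\bar\varphi$. Iteration $k$ executes Step 5, and so
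$$\bar\varphi\le V_{k+1}\le f_{k+1}(u^{k+1})\le f_k(u^{k+1})=\varphi_\mu(u^{k+1}).$$
Together with (4.11) and $c>0$, this proves (4.3) for large $\ell$. All three conditions hold, contrary to the choice of $k$.

Thus $\ell$ reaches a final value $\bar\ell$. Step 3 is reached infinitely often, so some iteration after the last failure is successful, and then so are all later ones. Put $s_k=\|z^{k+1}-z^k\|$. By (4.2), for large $k$,
$$s_k\le\mu_k^{1/\bar\ell}\to0,\qquad s_{k+1}\le\bar\ell s_k^2\le s_k/3.$$
Hence $\{z^k\}$ converges to some $\bar z$, and $s_k/2\le\|z^k-\bar z\|\le3s_k/2$ for large $k$. It follows that
$$\|z^{k+1}-\bar z\|\le\tfrac32\bar\ell s_k^2\le6\bar\ell\,\|z^k-\bar z\|^2,$$
which is (4.6). The limit is stationary by (a).

*Assertion (c).* The sequence $\{\varphi(u^k)\}$ is nonincreasing, so it tends to zero. In view of (4.5), it suffices to verify (4.8).

We use the Łojasiewicz inequality for subanalytic functions [4]: near any zero of $\varphi$, it holds that $\varphi^\alpha\le L\|\varphi'\|$ with some $\alpha\in(0,1)$ and $L>0$. The sequence $\{u^j\}$ is bounded, all its accumulation points are zeros of $\varphi$, and none of its terms is stationary. Therefore the ratios $\varphi(u^j)/\|\varphi'(u^j)\|$ are bounded by some $M\ge1$. By monotonicity of $\{\varphi(u^j)\}$,
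$$\varphi(u^k)\le M\rho_k\quad\text{for all }k.$$

Suppose that iteration $k\ge1$ reaches Step 3 with $\Delta_k=+\infty$. Then $\rho_k\le\mu_k$ by Step 2. The preceding iteration executed Step 5, so $f_k(z^k)\le f_k(u^k)$. Consequently,
$$\|z^k-a^{\ell_k}\|^2\le\frac{2\varphi(u^k)}{\mu_k}+\|u^k-a^{\ell_k}\|^2\le2M+\|u^k-a^{\ell_k}\|^2.$$
These points $z^k$ thus form a bounded set.

Every other point at which Step 3 is reached is obtained from one of them, or from $z^0$, by a chain of successful iterations. By (4.2), the length of such a chain is at most $\sum_{j\ge0}4^{-2^j}<1$. This proves (4.8). □

In cases (b) and (c), every sufficiently late iteration consists of one iteration of Algorithm 2.1 and one call of Algorithm 3.1, with its acceptance tests, at the fixed order $\bar\ell$. The quadratic rate is therefore not obtained at the price of a growing inner loop. For a given run, the accuracy $\|z^k-\bar z\|\le\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ evaluations of $F'$ and linear systems of order $p$, as $\varepsilon\to0$.

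For subanalytic $F$ and bounded $\{u^k\}$, assertion (c) applies whenever the Newton direction is used infinitely often, by Theorem 2.1. It also applies if $F$ is a $P_0$-function, and in particular if $F$ is monotone, because all stationary points are then solutions [11].

## 5. EXAMPLES

The following examples show that assertions (b) and (c) have no analogue for the main sequence $\{u^k\}$.

If $u_i>0$ and $s_i<u_i$, then the choice
$$F_i(u)=\frac{s_i(2u_i-s_i)}{2(u_i-s_i)}$$
gives $\Phi_i(u)=s_i$ in (1.2). Multiplying by a piecewise polynomial $C^1$ cutoff function, we see that any polynomial mapping with nonpositive components on $[1,5]^p$ coincides there with $\Phi$ for some $C^1$ semialgebraic $F$. The same cutoff allows us to arrange that $F(u)=u$ outside a bounded set, so that $\varphi$ is coercive.

**Example 5.1:**
Let $p=2$, $x=u_1-3$, $y=u_2-3$, and
$$\Phi(u)=-\left(y^2,\ (5-x^2)y^4\right)\quad\text{on }[1,5]^2.$$
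At points with $x=\pm1$ and small $y\ne0$, the Newton direction is unique and equals $(-2x,-y/2)$. It passes the test in Step 2 of Algorithm 2.1, and the full step divides $\|\Phi\|$ by at least $4$.

For $\sigma\le3/4$, $x_0=1$ and small $y_0\ne0$, the iterates are therefore $(x_k,y_k)=((-1)^k,2^{-k}y_0)$. They have two accumulation points, both solutions. By Theorem 4.1(c), the sequence $\{z^k\}$ converges quadratically to a solution.

**Example 5.2:**
Let $p=1$, $x=u-3$, and $\Phi(u)=-(1+x^{2j})$ on $[1,5]$, with an integer $j\ge2$. Near $x=0$ the Newton direction is rejected. The unit gradient step is accepted there, since $\varphi''$ vanishes at $x=0$. Thus, for small $x_0\ne0$,
$$x_{k+1}=x_k-4jx_k^{2j-1}(1+x_k^{2j}).$$
Then $x_k\to0$ and $x_{k+1}^{2-2j}-x_k^{2-2j}\to4j(2j-2)$. Hence $|x_k|$ is of order $k^{-1/(2j-2)}$, and the limit is a stationary point that is not a solution. By Theorem 4.1(b), the sequence $\{z^k\}$ converges quadratically to a stationary point for every $j$.

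## 6. CONCLUDING REMARKS

For $C^1$ subanalytic complementarity problems, and under the boundedness assumptions of Theorem 4.1, an auxiliary sequence turns the subsequential stationarity of [15, Theorem 3.1] into quadratic convergence, with no regularity condition at the limit.

The theorem gives no bound on the final order $\bar\ell$ or on the number of iterations before the quadratic phase, and both may be large. Interpolation at the closely spaced nodes of Algorithm 3.1 would also require extended precision, so we make no claim about floating-point efficiency. Two questions remain open here: a numerically stable version of the procedure, and an extension to data involving irrational powers, for which (D4) fails.
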